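# Nested branch-and-bound for 2D-3D correspondence-free registration – The exact convergence threshold and worst-case rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Brown, Windridge and Guillemaut [1] compute an $\epsilon$-optimal camera pose by nested Branch-and-Bound (BnB). The accuracy $\epsilon_I$ of the inner search is $\epsilon/\tau$ (*baseline*), the current outer gap divided by $\tau$ (*deterministic annealing*), or a value between the two (*probabilistic annealing*). They proved termination for $\tau>2$, without stating a rate [2].

We determine the exact threshold and the worst-case rates, for point features, best-first searches and a camera cube containing no model point. All three algorithms converge for every $\tau>1$, and each can run forever when $\tau\le1$. The worst-case number of outer iterations has order $\epsilon^{-3}$ for the baseline. For annealing it has order $\epsilon^{-3}$ if $\tau>2$, $\epsilon^{-3}\log^3(1/\epsilon)$ if $\tau=2$, and $\epsilon^{-3/\log_2\tau}$ if $1<\tau<2$. Among instances whose optimal inlier residuals are below $\pi/2$, the worst-case number of bound evaluations is larger by a factor of order $\epsilon^{-5/2}$. This gives $\epsilon^{-11/2}$ for the baseline, and no rule for choosing $\epsilon_I$ has a better worst case. We treat optimality, convergence, complexity and sharpness in that order.

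---

## 1. Setting and proof of optimality

An instance consists of unit bearing vectors $X_1,\dots,X_N$, points $Y_1,\dots,Y_M$, an inlier count $1\le k\le N$, and a closed cube $\Omega_C$ of camera centres. We assume that $\Omega_C$ contains no $Y_j$, so that the cost is defined everywhere. Thus $0<\rho_-\le\|Y_j-\mathbf C\|\le\rho_+$ on $\Omega_C$. Rotations $\mathsf R_{\mathbf r}$ are given by axis-angle vectors $\mathbf r\in\Omega_R=[-\pi,\pi]^3$.

*Rotation cubes* $\omega$ and *camera cubes* $Q$ arise from $\Omega_R$ and $\Omega_C$ by repeated division into eight. They have centres $\mathbf r_\omega$, $\mathbf C_Q$ and half side-lengths $\delta(\omega)$, $\delta(Q)$. The *depth* of a cube is the number of divisions leading to it. The uncertainty angles of Brown et al. (see also [4, Eqs. (7), (16)]) are

$$z(\omega)=\sqrt3\,\delta(\omega),\qquad \beta_j(Q)=\arcsin\frac{\sqrt3\,\delta(Q)}{\|Y_j-\mathbf C_Q\|},$$

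with $\beta_j(Q)=\pi$ if the fraction exceeds 1. Put $\theta_{ij}(\mathbf r,\mathbf C)=\angle(\mathsf R_{\mathbf r}(Y_j-\mathbf C),X_i)$. For $z\ge0$ define

$$\begin{aligned}
g_z(\mathbf r,\mathbf C)&={\sum_i}^{*}\min_j\max\{0,\ \theta_{ij}(\mathbf r,\mathbf C)-z\},\\
\ell_z(\mathbf r,Q)&={\sum_i}^{*}\min_j\max\{0,\ \theta_{ij}(\mathbf r,\mathbf C_Q)-z-\beta_j(Q)\},
\end{aligned}\tag{1}$$

where $\sum^*$ adds the $k$ smallest terms. The cost is $f=g_0$, with minimum $f^*$ over $\Omega_R\times\Omega_C$. We omit $\mathbf r$ when it is fixed. With $\Lambda=\sqrt3\pi k/\rho_-$, we have

$$\ell_z(Q)\le\ell_z(Q')\le g_z(\mathbf C)\quad\text{for }\mathbf C\in Q'\subseteq Q,\tag{2}$$

$$0\le g_0-g_z\le kz,\qquad 0\le\ell_0-\ell_z\le kz,\tag{3}$$

$$g_z(\mathbf C_Q)-\ell_z(Q)\le k\max_j\beta_j(Q)\le\Lambda\delta(Q),\tag{4}$$

$$|\theta_{ij}(\mathbf r,\mathbf C)-\theta_{ij}(\mathbf r',\mathbf C)|\le\|\mathbf r-\mathbf r'\|.\tag{5}$$

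To see (2), let $\mathbf C$ range over the ball circumscribing $Q$. The directions of $Y_j-\mathbf C$ fill a spherical cap of radius $\beta_j(Q)$, whose angular distance from $\mathsf R_{\mathbf r}^{\top}X_i$ is $\max\{0,\theta_{ij}(\mathbf C_Q)-\beta_j(Q)\}$. Nested cubes have nested balls, hence nested caps. Inequalities (3) and (4) hold because $\sum^*$ is monotone and changes by at most $kt$ when each term changes by at most $t$. Inequality (5) follows from the bound $\angle(\mathsf R_{\mathbf r}v,\mathsf R_{\mathbf r'}v)\le\|\mathbf r-\mathbf r'\|$ of Hartley and Kahl [5].

The algorithms nest two best-first searches, as in Go-ICP [3]. A *leaf* is a cube that has been generated but not divided. Discarding leaves whose lower bound exceeds the current upper bound has no effect on either search, so we keep them.

**Inner search.** The inputs are $\mathbf r$, $z$, an accuracy $\epsilon_I>0$ and a starting value $V$. The first leaf is $\Omega_C$. Each generated cube $Q$ costs one *evaluation*, namely the computation of $g_z(\mathbf C_Q)$ and $\ell_z(Q)$. Let $U$ be the minimum of $V$ and all values $g_z(\mathbf C_Q)$ computed so far. Let $L$ be the minimum of $U$ and the values of $\ell_z$ on the leaves. While $U-L>\epsilon_I$, a leaf with least $\ell_z$ is divided.

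**Outer search.** The first leaf is $\Omega_R$, with bound $L_I(\Omega_R)=0$. The value $U_O$ is the cost of the best known pose, initially an arbitrary one, and $L_O$ is the least bound of a leaf. While the gap $G=U_O-L_O$ exceeds $\epsilon$, an *iteration* divides a leaf with least bound. It runs two inner searches of the same accuracy at the centre of each child $\omega$:

- The *upper search* has $z=0$. Its final $U$ replaces $U_O$ if smaller.
- The *lower search* has $z=z(\omega)$. Its final $L$ is $L_I(\omega)$.

Either $V$ is always the current $U_O$ (early bail-out), or it is always $+\infty$. Ties are broken arbitrarily at both levels. Local refinement may lower $U_O$ to the cost of any feasible pose.

With $G$ taken at the start of the iteration, the three algorithms use $\epsilon_I=\epsilon/\tau$, $\epsilon_I=G/\tau$ and $\epsilon_I\in[\epsilon/\tau,G/\tau]$ respectively. As in [2], the last choice is arbitrary, and the worst case for probabilistic annealing is taken over all choices. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on the instance and on $\tau$, with $\epsilon\le1/2$.

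The first lemma is a form of a classical property of best-first search (compare [6]).

**Lemma 1 (cubes divided by an inner search):** *Every inner search stops, and its final $L$ satisfies $L\le\min_{\Omega_C}g_z$. For any camera cube $Q$:*

*(a) if $Q$ is divided, then $\ell_z(Q)\le L$ and $g_z(\mathbf C_Q)-\ell_z(Q)>\epsilon_I$;*

*(b) if $Q$ is not divided, whether or not it is generated, then $L\le\ell_z(Q)$.*

**Proof:** When $Q$ is divided, it has the least bound among the leaves, and $\ell_z(Q)+\epsilon_I<U\le g_z(\mathbf C_Q)$. By (4) this forces $\delta(Q)>\epsilon_I/\Lambda$, so the search stops. Every cube generated from that moment on lies in one of the leaves of that moment. By (2), its bound and its centre value are at least $\ell_z(Q)$. This proves (a).

Every undivided cube, and every point of $\Omega_C$, lies in a final leaf. The other claims therefore follow from (2). □

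**Theorem 1 (optimality of solution [2]):** *At the start and end of every iteration, $L_O\le f^*\le U_O$. A run that stops therefore returns a pose of cost at most $f^*+\epsilon$.*

**Proof:** The value $U_O$ is the cost of a feasible pose. Let $(\mathbf r^*,\mathbf C^*)$ be optimal, and let $\omega$ be a leaf containing $\mathbf r^*$. Lemma 1 and (5) give $L_I(\omega)\le g_{z(\omega)}(\mathbf r_\omega,\mathbf C^*)\le f^*$. □

## 2. Proof of convergence

The proof in [2], which adapts that of Balakrishnan, Boyd and Balemi [7], charges an error $\epsilon_I$ to each of the two inner searches. This is the origin of the condition $\tau>2$. We instead compare the two search trees and show that the two errors together cost only one $\epsilon_I$. We then follow the gap down the ancestors of a rotation cube, which bounds the depth of the outer search.

Put $\kappa=\sqrt3\pi k$, so that $kz(\omega)=\kappa2^{-n}$ at depth $n$.

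**Lemma 2 (the inner accuracy is lost only once):** *Suppose that the two searches for $\omega$ have been run with accuracy $\epsilon_I$. From then on,*

$$U_O-L_I(\omega)\le\epsilon_I+kz(\omega).\tag{6}$$

**Proof:** Write $z=z(\omega)$. Let $(L^+,U^+)$ and $(L^-,U^-)$ be the final values of the upper and lower search. Then $L_I(\omega)=L^-$ and $U_O\le U^+$.

Suppose first that some cube $Q$ is divided by the lower search but not by the upper search. Lemma 1(b), inequality (3) and Lemma 1(a) give, in turn,

$$L^+\le\ell_0(Q)\le\ell_z(Q)+kz\le L^-+kz.$$

Since $U_O\le U^+\le L^++\epsilon_I$, inequality (6) follows.

Otherwise, every cube generated by the lower search is also generated by the upper search. If $U^-$ equals the starting value $V$, then $U_O\le U^-$, because $U_O$ never increases. If not, $U^-=g_z(\mathbf C_Q)$ for a cube $Q$ generated by both searches, and

$$U_O\le U^+\le g_0(\mathbf C_Q)\le U^-+kz.$$

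In either event, (6) follows from $U^-\le L^-+\epsilon_I$. □

For $\tau>1$, define

$$\Gamma_0=1,\qquad\Gamma_n=\Gamma_{n-1}/\tau+2^{-n}.$$

Then $\Gamma_n=\sum_{j=0}^n2^{-j}\tau^{j-n}$. This has order $2^{-n}$ if $\tau>2$, order $(n+1)2^{-n}$ if $\tau=2$, and order $\tau^{-n}$ if $\tau<2$. In particular, $\sum_n\Gamma_n<\infty$. Define also

$$T_\tau(\epsilon)=\begin{cases}\epsilon^{-3},&\tau>2,\\ \epsilon^{-3}\log^3(1/\epsilon),&\tau=2,\\ \epsilon^{-3/\log_2\tau},&1<\tau<2.\end{cases}$$

Solving for $n$ in each of the three cases gives

$$\Gamma_n\gtrsim\epsilon\implies8^n\lesssim T_\tau(\epsilon),\qquad \Gamma_n\lesssim\epsilon\implies8^n\gtrsim T_\tau(\epsilon).\tag{7}$$

**Lemma 3 (gap at a given depth):** *Let $\tau>1$. Suppose that one of the three algorithms divides a cube $\omega$ of depth $n$ in an iteration starting with gap $G$. Then $\epsilon<G\le\kappa\Gamma_n$. More precisely, if $n\ge1$ and $L_I(\omega)$ was computed with accuracy $\epsilon_I$, then*

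$$G\le\epsilon_I+\kappa2^{-n}\le\kappa\Gamma_n.\tag{8}$$

**Proof:** The loop condition gives $G>\epsilon$. For $n=0$ we have $G\le k\pi\le\kappa$. For $n\ge1$ we have $G=U_O-L_I(\omega)$, so the first inequality in (8) is Lemma 2. Let $G'$ be the gap when the parent of $\omega$ was divided. All three algorithms have $\epsilon_I\le G'/\tau$, and $G'\le\kappa\Gamma_{n-1}$ by induction. This gives the second inequality. □

**Theorem 2 (convergence for $\tau>1$):** *For every $\tau>1$ and $\epsilon>0$, all three algorithms stop and return a pose of cost at most $f^*+\epsilon$. The baseline performs at most*

$$\frac87\left(\frac{\sqrt3\,\pi k\,\tau}{(\tau-1)\,\epsilon}\right)^3\tag{9}$$

*iterations. Each annealing algorithm performs $\lesssim T_\tau(\epsilon)$ iterations.*

**Proof:** Each iteration divides a different cube, and fewer than $\frac87\,8^n$ cubes have depth at most $n$.

If the baseline divides a cube of depth $n$, Lemma 3 gives $\epsilon<\epsilon/\tau+\kappa2^{-n}$. Hence $2^n<\kappa\tau/((\tau-1)\epsilon)$, which yields (9).

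If an annealing algorithm divides a cube of depth $n$, then $\Gamma_n>\epsilon/\kappa$. This bounds $n$, and (7) gives the stated order. Optimality follows from Theorem 1. □

The bounds on the number of iterations use only (2), (3), an initial gap of at most $\kappa$, and termination of the inner searches. They therefore carry over to any other cost and bounds with these properties.

## 3. Proof of the complexity bound

We now count the work done inside the iterations. For Lipschitz BnB in six variables the general upper bound is $\epsilon^{-6}$; see Dym and Kovalsky [8, Theorem 2]. Their faster quasi-BnB needs a cost that is smooth once correspondences are fixed, which $f$ is not. Bounds in terms of the near-optimal sets of a Lipschitz function are given in [9] and, for inexact evaluations, in [10].

Here we bound those sets directly, using the fact that an acute angle has positive Laplacian as a function of the camera centre. The step in one variable is the usual van der Corput sublevel estimate [11]; see [12] for related estimates involving the Laplacian.

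Call an instance *acute* if, at every optimal pose, the $k$ smallest residuals $\min_j\theta_{ij}$ are all below $\pi/2$. This holds, for example, whenever $f^*<\pi/2$. By continuity and compactness, an acute instance has constants $\eta>0$ and $\bar\theta\in(0,\pi/2)$ such that these $k$ residuals are at most $\bar\theta$ wherever $f\le f^*+\eta$.

**Lemma 4 (cost of an inner search):** *An inner search makes $\lesssim1+\epsilon_I^{-3}$ evaluations. On an acute instance, a search with $kz\le\eta/3$ and final value $L\le f^*+\eta/3$ makes $\lesssim1+\epsilon_I^{-5/2}$ evaluations.*

**Proof:** Only cubes of half side-length $\delta>\epsilon_I/\Lambda$ are divided, and there are $\asymp\delta^{-3}$ cubes of each size. Summing over sizes proves the first claim. For the second, it suffices to show that $\lesssim\delta^{-5/2}$ cubes of size $\delta$ are divided whenever $\Lambda\delta\le\eta/3$.

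Let $Q$ be such a cube. Lemma 1 and (4) give

$$g_z(\mathbf C_Q)>0,\qquad L\le g_z(\mathbf C_Q)\le L+\Lambda\delta.\tag{10}$$

By (3), $f(\mathbf C_Q)\le f^*+\eta$. Choose $k$ pairs $(i,j)$ realising the $k$ smallest residuals at $\mathbf C_Q$. They also realise $g_z(\mathbf C_Q)$, since $t\mapsto\max\{0,t-z\}$ is nondecreasing. Let $S$ consist of those pairs with $\theta_{ij}(\mathbf C_Q)>z$. It is nonempty by (10). The function

$$h_S(\mathbf C)=\sum_{(i,j)\in S}\bigl(\theta_{ij}(\mathbf C)-z\bigr)$$

equals $g_z$ at $\mathbf C_Q$, and all its angles lie in $(0,\bar\theta]$ there.

The angle $\theta_{ij}$ is the polar angle of $\mathbf C$ in spherical coordinates with origin $Y_j$ and axis $-\mathsf R_{\mathbf r}^{\top}X_i$. Its Laplacian is therefore $\cot\theta_{ij}/\|Y_j-\mathbf C\|^2$. Hence $\Delta h_S(\mathbf C_Q)\ge3\mu$, where $\mu=\cot\bar\theta/(3\rho_+^2)>0$. For some coordinate $a\in\{1,2,3\}$, the point $\mathbf C_Q$ thus belongs to

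$$E_{S,a}=\{\mathbf C\in\Omega_C:\ 0<\theta_{ij}(\mathbf C)<\pi\text{ for all }(i,j)\in S,\ \ \partial_a^2h_S(\mathbf C)\ge\mu\}.$$

This set does not depend on $z$. Both $\cos\theta_{ij}$ and $\partial_a^2\theta_{ij}$ are obtained from the entries of $\mathsf R_{\mathbf r}$ and $\mathbf C$ by arithmetic operations and square roots. The defining conditions are therefore semialgebraic jointly in these entries. The fibres of a semialgebraic subset of $\mathbb R^p\times\mathbb R$ over $\mathbb R^p$ have a uniformly bounded number of connected components [13, Section 2.3]. So every line parallel to axis $a$ meets $E_{S,a}$ in $\lesssim1$ intervals or points, uniformly in the line and the rotation.

On each interval, $h_S$ is convex and has at most two monotone pieces. On a monotone piece, its values at two points a distance $\lambda$ apart differ by at least $\mu\lambda^2/2$. The part of the piece where $L\le h_S\le L+\Lambda\delta$ therefore has length at most $\sqrt{2\Lambda\delta/\mu}$.

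The centres of the cubes of size $\delta$ lie on $\lesssim\delta^{-2}$ lines parallel to axis $a$, with spacing $2\delta$ on each. Each pair $(S,a)$ thus accounts for $\lesssim\delta^{-2}(1+\delta^{-1/2})\lesssim\delta^{-5/2}$ divided cubes. The number of pairs $(S,a)$ is bounded in terms of $N$ and $M$. □

**Theorem 3 (total number of evaluations):** *Let $\tau>1$. On an acute instance, the baseline makes $\lesssim\epsilon^{-11/2}$ evaluations, and each annealing algorithm makes $\lesssim T_\tau(\epsilon)\,\epsilon^{-5/2}$. On any instance, the corresponding bounds $\epsilon^{-6}$ and $T_\tau(\epsilon)\,\epsilon^{-3}$ hold.*

**Proof:** An iteration runs sixteen searches, each with $\epsilon_I\ge\epsilon/\tau$. The general bounds follow from Theorem 2 and Lemma 4.

Consider an iteration that divides a cube $\omega$ of depth $n\ge1$. Each of its searches has $kz\le\kappa\Gamma_n$. We claim that each also ends with

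$$L\le f^*+2\kappa\Gamma_n.\tag{11}$$

With early bail-out, $L\le V\le f^*+G$, and Lemma 3 gives (11).

With $V=+\infty$, the earlier lower search for $\omega$ ended with $U=g_{z(\omega)}(\mathbf r_\omega,\mathbf C)$ for some $\mathbf C$. Let $\epsilon_I$ be the accuracy of that search. Since $L_I(\omega)=L_O\le f^*$, inequalities (3) and (8) give

$$f(\mathbf r_\omega,\mathbf C)\le L_I(\omega)+\epsilon_I+\kappa2^{-n}\le f^*+\kappa\Gamma_n.$$

By Lemma 1, (3) and (5), a search for a child $\omega'$ ends with $L\le f(\mathbf r_{\omega'},\mathbf C)\le f(\mathbf r_\omega,\mathbf C)+\kappa2^{-n-1}$. This proves (11).

On an acute instance, the second bound of Lemma 4 therefore applies whenever $2\kappa\Gamma_n\le\eta/3$. Since $\Gamma_n\to0$, this leaves $\lesssim1$ exceptional iterations, of total cost $\lesssim\epsilon^{-3}$. Each other iteration costs $\lesssim\epsilon^{-5/2}$, and Theorem 2 bounds their number. □

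## 4. Proof of sharpness

One instance shows that the threshold, the orders in Theorem 2 and the acute bounds in Theorem 3 cannot be improved. It has a five-dimensional set of optimal poses. The resulting lower bounds are worst-case statements about the bounds (1), and well-constrained instances may be much easier. Counting cubes near the minimisers is familiar from the cluster problem [14]. We need in addition to show that the inner search uses up almost all of its permitted error.

The *test instance* has $N=k=2$, $M=1$ and

$$X_{1,2}=(\cos\tfrac\pi6,\ \pm\sin\tfrac\pi6,\ 0),\qquad Y_1=0,\qquad\Omega_C=[-7,-1]\times[-3,3]^2.$$

We drop the index $j$ and write $v=-\mathsf R_{\mathbf r}\mathbf C$. Then $f=\angle(v,X_1)+\angle(v,X_2)\ge\pi/3$, with equality on the planar sector between $X_1$ and $X_2$. So $f^*=\pi/3$ and the instance is acute.

Let $P=[1.9,4.1]\times[-0.1,0.1]^2$. For $v\in P$ we have $\|v\|<5$, and both angles lie in $(0.4,0.7)$. If $\|\mathbf r\|\le0.1$, then $\|\mathsf R_{\mathbf r}^\top v-v\|\le0.5$, so every $v\in P$ comes from some $\mathbf C\in\Omega_C$. On $P$ the cost is smooth, even in $v_3$, and equal to $f^*$ when $v_3=0$. Hence there is a constant $A>0$ with

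$$f\le f^*+Av_3^2\quad\text{for }v\in P.\tag{12}$$

Put $B=4A+2$. By (4) and Lemma 1, every inner search on this instance satisfies, for every camera cube $Q$,

$$2\beta(Q)\le\epsilon_I\implies L\le\ell_z(Q).\tag{13}$$

**Lemma 5 (camera cubes of prescribed angular size):** *On the test instance, let $\|\mathbf r\|\le0.1$, $0\le z\le0.1$ and $0<s\le0.01$. Some camera cube $Q$ satisfies*

$$s-2s^2\le2\beta(Q)\le s,\qquad\ell_z(\mathbf r,Q)\le f^*-2z-s+Bs^2.$$

**Proof:** Put $t=\sin(s/2)$. Successive half side-lengths differ by a factor 2, so one of them, $\delta$, satisfies $\rho:=\sqrt3\delta/t\in[2,4]$. Take a cube $Q$ of this size containing the camera centre for which $v=(\rho+\rho t,0,0)$.

The vector $v$ corresponding to $\mathbf C_Q$ is within $\rho t$ of this point. It therefore lies in $P$, with $\rho\le\|v\|\le\rho(1+2t)$ and $|v_3|\le2s$. It follows that $t/(1+2t)\le\sin\beta(Q)\le t$, whence

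$$s\ge2\beta(Q)\ge2t-4t^2\ge s-2s^2.$$

Both angles at $\mathbf C_Q$ exceed $z+\beta(Q)$, so $\ell_z(Q)=f(\mathbf C_Q)-2z-2\beta(Q)$. Now apply (12). □

**Theorem 4 (non-convergence for $\tau\le1$):** *On the test instance, none of the three algorithms stops in either of the following cases:*

*(a) $0<\tau<1$ and $\epsilon$ is sufficiently small;*

*(b) $\tau=1$ and $\epsilon=2\beta(Q)<\pi/3$ for some camera cube $Q$. Such values of $\epsilon$ are arbitrarily small.*

**Proof:** In both cases there is a cube $Q$ with $\epsilon\le2\beta(Q)\le\epsilon/\tau$ and $\beta(Q)<\pi/6$. In case (a), it is given by Lemma 5 with $s=\epsilon/\tau$. Every search has $\epsilon_I\ge\epsilon/\tau$, so (13) applies to $Q$.

Uncountably many rotations take $-\mathbf C_Q$ to the positive first axis, whereas the rotation cubes have countably many vertices. Choose such a rotation $\mathbf r^\circ\in\Omega_R$ that is not a vertex of any rotation cube.

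Every cube $\omega$ containing $\mathbf r^\circ$ has $\|\mathbf r^\circ-\mathbf r_\omega\|<z(\omega)$. By (5), $\theta_i(\mathbf r_\omega,\mathbf C_Q)<\pi/6+z(\omega)$ for $i=1,2$. Hence, if $\omega$ has been generated,

$$L_I(\omega)\le\ell_{z(\omega)}(\mathbf r_\omega,Q)<2\bigl(\tfrac\pi6-\beta(Q)\bigr)\le f^*-\epsilon.$$

Some leaf always contains $\mathbf r^\circ$, and $U_O\ge f^*$. The gap therefore always exceeds $\epsilon$. □

**Lemma 6 (cost of an accurate inner bound):** *On the test instance, let $\|\mathbf r\|\le0.1$ and let $\epsilon$ be sufficiently small. An inner search that ends with $L\ge f^*-\epsilon$ makes $\gtrsim\epsilon^{-5/2}$ evaluations.*

**Proof:** Let $K\subset\Omega_C$ consist of the camera centres with $v\in P$ and $|v_3|\le\sqrt\epsilon$. Its volume is $\asymp\sqrt\epsilon$. It suffices to show that each final leaf $Q$ covers a volume $\lesssim\epsilon^3$ of $K$.

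Take $\mathbf C\in K\cap Q$. Put $\delta=\delta(Q)$, $x=\mathbf C-\mathbf C_Q$, $\sigma=\sqrt3\delta-\|x\|$ and $\sigma'=\min\{\sigma,1\}$. The ball of radius $\sigma'$ about $\mathbf C$ lies in the ball circumscribing $Q$. Seen from $Y_1$, it has angular radius at least $\sigma'/5$. The description of $\ell_0$ by caps in Section 1, together with (3) and (12), gives

$$f^*-\epsilon\le\ell_z(Q)\le\ell_0(Q)\le f(\mathbf C)-\tfrac25\sigma'\le f^*+A\epsilon-\tfrac25\sigma'.$$

For small $\epsilon$ this forces $\sigma\lesssim\epsilon$. Since $|x_a|\le\delta$ for each coordinate,

$$\delta\sum_a(\delta-|x_a|)\le3\delta^2-\|x\|^2\le2\sqrt3\,\delta\sigma.$$

So $\mathbf C$ is within distance $\lesssim\epsilon$ of one of the eight vertices of $Q$, as required. □

**Theorem 5 (matching lower bounds):** *On the test instance, for all sufficiently small $\epsilon$:*

*(a) every run that stops, whatever inner accuracies it uses, performs $\gtrsim\epsilon^{-3}$ iterations and $\gtrsim\epsilon^{-11/2}$ evaluations;*

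*(b) for $\tau>1$, deterministic annealing performs $\gtrsim T_\tau(\epsilon)$ iterations and $\gtrsim T_\tau(\epsilon)\,\epsilon^{-5/2}$ evaluations. So does probabilistic annealing if it always chooses $\epsilon_I=G/\tau$.*

**Proof:** Write $d(\omega)=f^*-L_I(\omega)$. When the run stops, every leaf has $L_I(\omega)\ge U_O-\epsilon$, and so $d(\omega)\le\epsilon$.

Fix a rotation cube $W$ of depth $n_0\ge7$ with a vertex at the origin. Then $\|\mathbf r\|\le0.1$ on $W$, and $z(W)\le0.1$. For a generated cube $\omega\subseteq W$, apply Lemma 1 at the camera centre with $v=(3,0,0)$. This gives

$$d(\omega)\ge2z(\omega).\tag{14}$$

For an ancestor $\omega$ of $W$ we have $\|\mathbf r_\omega-\mathbf r_W\|\le z(\omega)-z(W)$. Using (5) at the camera centre chosen for $W$, we obtain $d(\omega)\ge2z(W)$. If $\epsilon<2z(W)$, then $W$ and all its ancestors must be divided, so $W$ is a union of final leaves.

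Let $J$ be the number of these leaves. Each iteration adds seven leaves, so there are at least $(J-1)/7$ iterations. Lemma 6 applies to the lower search of each of the $J$ leaves, so there are $\gtrsim J\epsilon^{-5/2}$ evaluations. It remains to bound $J$.

(a) By (14), each final leaf in $W$ has side-length $\lesssim\epsilon$. Comparing volumes gives $J\gtrsim\epsilon^{-3}$.

(b) Take $n_0$ so large that $\Gamma_n\le\min\{0.01,1/(2B)\}$ for all $n\ge n_0$. Define

$$c_{n_0}=2^{-n_0}/\Gamma_{n_0}\le1,\qquad c_{n+1}=c_n(1-B\Gamma_n).$$

Because $\sum_n\Gamma_n<\infty$, the $c_n$ decrease to a positive limit. We show by induction that

$$d(\omega)\ge c_n\Gamma_n\tag{15}$$

for every generated cube $\omega\subseteq W$ of depth $n$. For $\omega=W$ this follows from (14).

Suppose that $\omega$ satisfies (15) and is divided. The gap at that moment is $G=U_O-L_I(\omega)\ge d(\omega)$. Each child $\omega'$ is therefore searched with $\epsilon_I\ge s$, where $s=c_n\Gamma_n/\tau\le\Gamma_n$. Lemma 5 and (13) give

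$$d(\omega')\ge2z(\omega')+s(1-Bs)\ge2^{-n-1}+c_{n+1}\Gamma_n/\tau\ge c_{n+1}\Gamma_{n+1},$$

which completes the induction.

A final leaf of depth $n$ in $W$ thus has $\Gamma_n\lesssim\epsilon$, and (7) gives $8^n\gtrsim T_\tau(\epsilon)$. Comparing volumes gives $J\gtrsim T_\tau(\epsilon)$. □
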